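# Stochastic Tangential Pareto Dynamics at Low Temperature Samples the Whole Pareto Set and Nothing Else

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler for a stochastic multi-objective program should stay near the Pareto set and reach all of it. Jones, Congedo and Le Maître introduced stochastic tangential Pareto dynamics (STPD), and their main theorem asserts that it eventually approaches each Pareto point. We prove both properties at once for a modified STPD that uses one stochastic Jacobian per step. The objectives may be nonconvex, provided they have no spurious stationary points. With stepsize $\varepsilon$ and temperature $\beta$, the mean squared multigradient is $O(\beta)$, and the Pareto set is covered to any fixed resolution in $O(1/(\varepsilon\beta))$ steps. Every part of it keeps a positive share of the samples as $\beta\to0$. Under cooling, the set of limit points is almost surely the Pareto set if $\sum_t\varepsilon_t\beta_t=\infty$, and a single point otherwise. For strongly convex objectives the bounds are polynomial in the resolution, with a nearly sharp exponent for the share of samples. A low-rank choice of noise makes them independent of the dimension.

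**Key words.** Stochastic Multi-Objective Optimization, Pareto Set, Sampling, Cover Time, Annealing

**MSC codes.** 90C29, 90C15, 62L20

## 1. Introduction.

The solution of a problem with competing objectives is a set of tradeoffs, the Pareto set. When the objectives are expectations, this set must be recovered from noisy gradients. Multigradient descent [3, 6] finds one tradeoff per run. Its stochastic version is biased [11], although the bias can be controlled by averaging past gradients [1, 5].

Adding noise turns descent into exploration. Schäffler, Schultz and Weinzierl [16] added Brownian motion to the multigradient flow and showed that, at a fixed noise level, it reaches every neighborhood of a Pareto point. Liu, Tong and Liu [12] proved that this diffusion concentrates near the Pareto set for strongly convex objectives with exact gradients. Interacting particle methods are studied in [12, 14]. Jones, Congedo and Le Maître [7] proposed STPD, which uses stochastic gradients and noise perpendicular to the descent direction. Their Theorem 5.2 states that every ball around a Pareto point is reached in finite time with probability arbitrarily close to one.

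Such a hitting statement does not single out the Pareto set, because at a fixed temperature it can hold for every ball in design space. Concentration requires a low temperature, and the question is whether coverage survives that limit. The argument of [7] also treats the multigradient as the gradient of a potential, which can fail even for two quadratics. Classical theory for small noise near a manifold of equilibria [8] needs smoothness that is missing here: Pareto sets have boundaries and singularities, and the multigradient need not be Lipschitz [17]. We know of no earlier coverage bound that is uniform in the temperature when the multigradient has no potential.

The first contribution is such a bound, for both the cover time and the share of samples near each Pareto point (Theorem 5.1). It is polynomial and dimension-free for strongly convex objectives and low-rank noise (Theorem 5.2).

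The second contribution is the exact cooling threshold at which the limit points of a single run are precisely the Pareto set (Theorem 5.3). For general smooth coercive objectives, we recover the hitting conclusion of [7] without a potential and prove a local form of coverage (Theorem 5.4). All these results concern a recursion that differs from that of [7] in its debiasing step and its projector. We give an example motivating each change.

Section 2 fixes the setting. Section 3 constructs the potentials used in the proofs, and Section 4 treats noisy gradients. Section 5 contains the algorithm, the theorems and their limitations. Section 6 concludes.

## 2. Background on Stochastic Multi-Objective Optimization.

Let $g_i(x)=\mathbb E f_i(x,W)$ for $x\in\mathbb R^d$ and $i=1,\dots,k$, with $k\ge2$. Write $G=(g_1,\dots,g_k)$, and let $J$ be its $k\times d$ Jacobian. For $\alpha$ in the probability simplex $\Delta$, put $g_\alpha=\sum_i\alpha_ig_i$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $B(z,\delta)$ for a closed ball.

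The *Pareto set* $P$ consists of the points $x$ for which no $z$ has $G(z)\le G(x)$ and $G(z)\ne G(x)$. Let $\operatorname{mn}(A)$ be the shortest vector in the convex hull of the rows of $A$. Optimality of the projection and the triangle inequality give (see [1, 17])

$$\langle A^\top\alpha,\operatorname{mn}(A)\rangle\ge|\operatorname{mn}(A)|^2\quad(\alpha\in\Delta),\qquad \big||\operatorname{mn}(A)|-|\operatorname{mn}(A')|\big|\le\|A-A'\|.\tag{2.1}$$

The *multigradient* is $v(x)=\operatorname{mn}(J(x))$, and $P_s=\{v=0\}$ is the set of *Pareto stationary points*. By (2.1), a point outside $P_s$ can be strictly improved in all objectives. A *multiplier* at $x$ is an $\alpha\in\Delta$ with $\nabla g_\alpha(x)=0$.

The following assumption is in force throughout.

**Assumption 2.1.**

1. Each $g_i$ is nonnegative and has an $L$-Lipschitz gradient.
2. There are $c_a,c_b>0$ with $|v(x)|^2\ge c_a|x|^2-c_b$ for all $x$.
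3. A query at $x$ returns $J(x)+\xi$. Conditionally on the past and on $x$, we have $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2(1+|x|^2)$.

Item 2 follows from the coercivity condition [7, Assumption 5.1]. It makes $P_s$ compact. Since $|v|^2\le|\nabla g_i|^2\le2Lg_i$, it also makes $1+g_i(x)$ comparable to $1+|x|^2$.

Call a set $E$ *trap-free* if, for all distinct $x,z\in E$ and every multiplier $\alpha$ at $x$, some $i$ has $\alpha_i>0$ and $g_i(z)>g_i(x)$.

**Assumption 2.2.** $\mathbb R^d$ is trap-free.

In words, a stationary point of any subfamily of the objectives is a strict Pareto optimum of that subfamily. In particular $P_s=P$. Strictly convex objectives satisfy the assumption. It is preserved by diffeomorphisms of design space and by replacing $g_i$ with $\varphi_i\circ g_i$, where $\varphi_i'>0$. It therefore allows nonconvex objectives and nonconvex fronts, and it imposes no rank condition on $J$.

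Constants $c,C>0$ may change from line to line. They may depend on the problem and the starting point, but never on the parameter schedule of the algorithm.

## 3. Potentials for Deterministic Multi-Objective Problems.

### 3.1. Monotone Potentials.

In general $v$ has no potential. In the plane, take $g_1=x_1^2+x_1x_2+x_2^2$ and $g_2=g_1-x_1+1$. On the strip $0<2x_1+x_2<1$ we have $v=(0,x_1+2x_2)$, which has nonzero curl.

However, by (2.1), *every* nondecreasing function of $G$ is nonincreasing in the direction $-v$. We work with this whole family. Below, $n$ is a bound on the rank of the added noise.

**Definition 3.1.** A *monotone potential* is a function $f=\mathbf 1_O\,\Phi\circ G$, where $O$ is bounded and open, and $\Phi\in C^3(\mathbb R^k)$ is nondecreasing in each variable and vanishes near $G(\partial O)$. With $w=\mathbf 1_O\nabla\Phi\circ G$ and $\Gamma=\mathbf 1_O\nabla^2\Phi\circ G$, set

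$$\mathcal Af=\operatorname{tr}(\Gamma JJ^\top)+nL\sum_iw_i .$$

The function $\mathcal Af$ is continuous and compactly supported. It will bound the effect of the noise on $f$.

### 3.2. A Potential for Each Pareto Point.

We use the reference point function of [19] and its log-sum-exp smoothing, as in [10]:

$$M_z(x)=\max_i\big(g_i(x)-g_i(z)\big),\qquad \psi_{z,\rho}(x)=\rho\log\sum_ie^{(g_i(x)-g_i(z))/\rho}.$$

We have $M_z\le\psi_{z,\rho}\le M_z+\rho\log k$. The gradient of $\psi_{z,\rho}$ is the convex combination of the $\nabla g_i$ with softmax weights.

**Lemma 3.2.** *Let $E$ be compact and trap-free, $z\in E\cap P_s$ and $\delta>0$. For all small $\rho$, the function $\psi_{z,\rho}$ has no critical point $x\in E$ with $|x-z|\ge\delta$.*

*Proof.* Otherwise, along a sequence $\rho\to0$, such points converge to some $x\ne z$ and their softmax weights converge to a multiplier $\alpha$ at $x$. This $\alpha$ is supported on indices attaining the maximum in $M_z(x)$. The trap-free property at $x$ gives $M_z(x)<0$. The same property at $z$ gives $M_z(x)>0$, a contradiction. ∎

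The next construction is the barrier from Hopf's maximum principle, placed in objective space.

**Lemma 3.3.** *Let $O$ be bounded and open, $\psi=\psi_{z,\rho}$ and $\ell<\min_{\partial O}\psi$. Let $E\subset\overline O$ be compact and contain no critical point of $\psi$. For large $p$, the function $f=-\mathbf 1_O(\ell-\psi)_+^p$ is a monotone potential with $\mathcal Af\le0$ on $E$ and $\mathcal Af<0$ on $E\cap\{\psi<\ell\}$.*

*Proof.* Write $\psi=\Psi\circ G$ and take $\Phi=-(\ell-\Psi)_+^p$ with $p\ge4$. On $O$,

$$\mathcal Af=p(\ell-\psi)_+^{p-2}\Big[(\ell-\psi)_+\big(\operatorname{tr}(\nabla^2\Psi(G)JJ^\top)+nL\big)-(p-1)|\nabla\psi|^2\Big].$$

The bracket is negative on $E$ when $p$ is large. ∎

**Corollary 3.4.** *Under Assumption 2.2, for each $z\in P$ and $\delta>0$ there are a monotone potential $f\le0$ and a constant $K$ such that*

$$\mathcal Af\le-2+K\mathbf 1_{B(z,\delta)}+K|v|^2\quad\text{on }\mathbb R^d.$$

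*Proof.* Choose $\rho$ by Lemma 3.2 applied to $P$. Take $\ell>\max_P\psi$ and a ball $O\supset P$ so large that $\psi>\ell$ on $\partial O$. After rescaling, Lemma 3.3 gives $\mathcal Af\le-3$ on $P\cap\{|x-z|\ge\delta\}$. The closed set $\{\mathcal Af\ge-2,\ |x-z|\ge\delta\}$ thus misses $P_s$. By coercivity, $|v|$ is bounded away from zero on it. Since $\mathcal Af$ is bounded, a large $K$ suffices. ∎

## 4. Multigradients from Noisy Gradients.

### 4.1. The Residual Bias.

In [7], the weights are computed from the Gram matrix of the current sample minus an estimated covariance. This can leave a bias even if the covariance is known exactly.

Take $d=1$, $f_1=\frac12(x+W)^2$ and $f_2=\frac12(x-1+W)^2$, with $W=\pm2$ equally likely. The covariance is $4\mathbf 1\mathbf 1^\top$. Its quadratic form is constant on $\Delta$, so subtracting it has no effect. On $P=[0,1]$ the mean direction is $\frac12[(x+1)+(x-2)]=x-\frac12$. This pull toward the midpoint does not weaken with the temperature.

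### 4.2. Smoothing the Jacobian.

Following [1, 5], we take the direction from the smoothed Jacobian instead:

$$\hat J_0=J(x_0)+\xi_0,\qquad \hat J_{t+1}=(1-\eta_t)\hat J_t+\eta_t\big(J(x_{t+1})+\xi_{t+1}\big),\qquad \hat v_t=\operatorname{mn}(\hat J_t).\tag{4.1}$$

Then $\hat J_t=\sum_{r\le t}\pi_{r,t}(J(x_r)+\xi_r)$ for deterministic probability weights $\pi_{r,t}$. Define

$$\bar\xi_t=\sum_r\pi_{r,t}\xi_r,\qquad Q_t=\sum_r\pi_{r,t}|x_r-x_t|^2,\qquad H_t=2\|\bar\xi_t\|^2+2kL^2Q_t,\qquad D_t^\alpha=\langle\hat J_t^\top\alpha,\hat v_t\rangle .$$

Jensen's inequality and (2.1) give

$$\|\hat J_t-J(x_t)\|^2\le H_t,\qquad|\hat v_t|^2\le D_t^\alpha,\qquad|v(x_t)|^2\le2(D_t^\alpha+H_t).\tag{4.2}$$

## 5. Proposed Approach: Tangential Pareto Dynamics at Low Temperature.

### 5.1. The Recursion.

Fix $x_0$, and let $Z_t\sim\mathcal N(0,I_d)$ be independent of the past. Together with (4.1), the algorithm is

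$$x_{t+1}=x_t-\varepsilon_t\hat v_t+\zeta_t,\qquad\zeta_t=\sqrt{2\varepsilon_t\beta_t}\,\Pi_tU_tZ_t,\qquad\Pi_t=I-\frac{\hat v_t\hat v_t^\top}{|\hat v_t|^2+\theta_t^2}.\tag{5.1}$$

We treat two choices of $U_t$ together.

- *Full noise*, as in [7]: $U_t=I$ and $n=d$.
- *Reduced noise*: $U_t$ is the orthogonal projector onto the span of the differences of the rows of $\hat J_t$, and $n=k-1$.

The regularization $\theta_t>0$ cannot be dropped. Take $g_i=\frac12|x-a_i|^2$, so that $P=\operatorname{conv}\{a_i\}$ and $v(x)=x-\operatorname{proj}_Px$. With exact gradients, $\eta_t=1$, $\theta_t=0$, $\varepsilon_t<1$ and $x_t\notin P$,

$$\langle x_{t+1}-\operatorname{proj}_Px_t,\,v(x_t)\rangle=(1-\varepsilon_t)|v(x_t)|^2>0 .$$

A run started outside $P$ therefore never enters it, even if $P$ has interior.

A *schedule* consists of positive deterministic sequences $\varepsilon_t,\beta_t,\eta_t,\theta_t$, with $\eta_t\le1$ and with $\beta_t$ and $\varepsilon_t/\eta_t$ nonincreasing. Put

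$$\iota_t=\max\Big\{\beta_t,\ \frac{\varepsilon_t}{\eta_t},\ \frac{\sigma^2\eta_t}{\beta_t},\ \frac{\beta_t}{\theta_t}\Big\},\qquad s_t=\varepsilon_t\beta_t,\qquad S_T=\sum_{t<T}s_t .$$

Small $\iota_t$ means that the temperature is low and that the added noise dominates the errors. The *sampling law* and the *cover time* are

$$\nu_T=\frac1{S_T}\sum_{t<T}s_t\operatorname{Law}(x_t),\qquad\tau_\delta=\inf\Big\{T:\ P\subset\bigcup_{t\le T}B(x_t,\delta)\Big\}.$$

For a constant schedule, $\nu_T$ is the law of a uniformly chosen iterate and $S_T=\varepsilon\beta T$.

### 5.2. The Dynamics Samples the Pareto Set and Nothing Else.

**Theorem 5.1 (Concentration and coverage).** *Let Assumption 2.2 hold and let $\delta>0$. There are $c_\delta,C_\delta>0$ such that every schedule with $\sup_t\iota_t\le c_\delta$ and $S_\infty=\infty$ satisfies:*

- *(a) $\int|v|^2\,d\nu_T\le C\beta_0(1+1/S_T)$ for all $T\ge1$;*
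- *(b) $\mathbb ES_{\tau_\delta}\le C_\delta$;*
- *(c) $\nu_T(B(z,\delta))\ge c_\delta$ for all $z\in P$ whenever $S_T\ge C_\delta$.*

For a constant schedule, all of $P$ is thus covered within $C_\delta/(p\varepsilon\beta)$ steps with probability at least $1-p$, however small $\beta$ is.

**Theorem 5.2 (Polynomial bounds).** *Let the $g_i$ be $\mu$-strongly convex and let $N>\max\{2,nL/\mu\}$. There are $c,C>0$ with the following property. Suppose $\delta\in(0,1]$, $S_\infty=\infty$, and $\iota_t\le c$ and $\beta_t\le c\delta\min\{\delta,\theta_t\}$ for all $t$. Then*

$$\mathbb ES_{\tau_\delta}\le C\delta^{2-N}\log(2/\delta),$$

*and whenever $S_T\ge C\delta^{2-N}$,*

$$\int\operatorname{dist}(x,P)^2\,d\nu_T\le C\beta_0,\qquad\inf_{z\in P}\nu_T(B(z,\delta))\ge c\delta^N .$$

*The constants depend only on $k,n,L,\mu,\sigma,N$ and a bound on the norms of $x_0$ and of the minimizers of the $g_i$. For reduced noise they do not depend on $d$.*

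With $\varepsilon,\eta,\beta$ suitable multiples of $\delta^2$, the expected cost of covering is $O(\delta^{-N-2}\log(2/\delta))$ stochastic Jacobians.

**Theorem 5.3 (Sharp cooling threshold).** *Let Assumption 2.2 hold. Suppose that $\iota_t\to0$, $\beta_t\log t\to0$, $\sum_t\varepsilon_t=\infty$ and $\sum_t\sigma^2\eta_t^2<\infty$. Then, almost surely, $(x_t)$ is bounded and:*

- *(a) if $\sum_t\varepsilon_t\beta_t=\infty$, its set of limit points equals $P$;*
- *(b) if $\sum_t\varepsilon_t\beta_t<\infty$, it converges to a single point of $P$.*

For example, take $\varepsilon_t=(t+1)^{-a}$, $\beta_t=(t+1)^{-b}$, $\eta_t=(t+1)^{-r}$ and $\theta_t=\beta_t^{3/4}$, where $b>0$ and $\max\{b,\frac12\}<r<a\le1$. Case (a) occurs exactly when $a+b\le1$. So the nonvanishing stepsizes imposed in [7] are not needed.

The last theorem does not use Assumption 2.2. A *limit law* is a weak limit of $\nu_T$ along a sequence of schedules and horizons with $\sup_t\iota_t\to0$ and $S_T\to\infty$. Let $\mathcal T$ be the set of points of $P_s$ that have a trap-free neighborhood.

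**Theorem 5.4 (General objectives).**

- *(a) For full noise and a constant schedule with $\iota_0$ small enough, almost surely every ball of positive radius is visited infinitely often.*
- *(b) Limit laws exist and are carried by $P_s$. The support of a limit law contains every connected component of $\mathcal T$ that it meets.*

The proofs add small correctors to the potentials, in the manner of the perturbed test function method [9]. Let $\mathbb E_t$ denote expectation given everything up to $x_t$ and $\hat J_t$, and write $\mathsf dX_t=\mathbb E_tX_{t+1}-X_t$. Put

$$h_t=(\varepsilon_t/\eta_t)H_t,\qquad V_t^\alpha=g_\alpha(x_t)+8h_t .$$

We write $V_t$ and $D_t$ when $\alpha$ is uniform. All these variables are integrable by induction, and $\mathbb Eh_0\le C\iota_0$.

**Lemma 5.5 (Dissipation).** *There is $\iota_*\in(0,1]$ such that, whenever $\iota_t\le\iota\le\iota_*$ and $\alpha\in\Delta$,*

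$$\mathsf dh_t\le-\tfrac14\varepsilon_tH_t+C\iota(\varepsilon_t|\hat v_t|^2+s_t),\tag{5.2}$$

$$\mathsf dV_t^\alpha\le-\tfrac14\varepsilon_t(D_t^\alpha+H_t)+(nL+C\iota)s_t.\tag{5.3}$$

**Lemma 5.6 (Drift of a monotone potential).** *For any finite family of monotone potentials there are $C_1,C_2,C_3>0$ with the following property. If $\iota_t\le\iota\le\iota_*$, then each $f$ in the family and $W_t=C_1h_t+C_2\sqrt\iota\,V_t$ satisfy*

$$\mathsf d\big(f(x_t)+W_t\big)\le s_t\big[\mathcal Af(x_t)-\iota^{-1/2}|v(x_t)|^2+C_3\sqrt\iota\,\big].$$

**Lemma 5.7 (Strongly convex drift).** *Under the hypotheses of Theorem 5.2, for each $z\in P$ there is an adapted process $F_t\in[-C\delta^{2-N},0]$ with*

$$\mathsf d(F_t+V_t)\le s_t\big[-1+C\delta^{-N}\mathbf 1_{B(z,\delta)}(x_t)\big].$$

**Lemma 5.8 (Confinement).** *Under the hypotheses of Theorem 5.3, almost surely $(x_t)$ is bounded and all its limit points lie in $P$.*

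These four lemmas are proved in Appendices A and B. The next one converts drift into coverage, using the random ordering device of Matthews [13].

**Lemma 5.9 (Covering).** *Let $B_1,\dots,B_m$ be balls. Suppose that adapted processes $F^j_t\in[-A,0]$ and one adapted integrable process $W_t\ge0$ satisfy*

$$\mathsf d(F_t^j+W_t)\le s_t\big[-1+K\mathbf 1_{B_j}(x_t)\big]\quad\text{for all }j,t.$$

*Then $K\nu_T(B_j)\ge1-(A+\mathbb EW_0)/S_T$. The time $\tau$ by which all the balls have been visited satisfies $\mathbb ES_\tau\le A(1+\log m)+\mathbb EW_0$.*

*Proof.* The first claim follows by taking expectations and summing over $t<T$.

For the second, order the balls by an independent uniform permutation, revealed at time zero. Let $T_j$ be the time by which the first $j$ balls have been visited, with $T_0=0$. By exchangeability, $\mathbb P(T_j>T_{j-1})\le1/j$. For $T_{j-1}\le t<T_j$, the iterate is outside the $j$th ball. Optional stopping gives

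$$\mathbb E\big[S_{T_j\wedge T}-S_{T_{j-1}\wedge T}\big]\le A/j+\mathbb E\big[W_{T_{j-1}\wedge T}-W_{T_j\wedge T}\big].$$

Sum over $j$ and let $T\to\infty$. ∎

*Proof of Theorem 5.1.* Summing (5.3) and using (4.2) gives $\sum_{t<T}\varepsilon_t\mathbb E|v(x_t)|^2\le C(1+S_T)$. Since $s_t\le\beta_0\varepsilon_t$, this proves (a), without using Assumption 2.2.

Let $z_1,\dots,z_m\in P$ be a $\delta/2$-net of $P$, and let $B_j=B(z_j,\delta/2)$. Take potentials $f_j$ for these balls from Corollary 3.4, with a common $K$. Fix $\iota\le\iota_*$ so small that $\iota^{-1/2}\ge K$ and $C_3\sqrt\iota\le1$. For schedules with $\sup_t\iota_t\le\iota$, Lemma 5.6 gives the hypothesis of Lemma 5.9 with $F_t^j=f_j(x_t)$. Every ball $B(z,\delta)$ with $z\in P$ contains some $B_j$, so (b) and (c) follow. ∎

*Proof of Theorem 5.2.* Normalize $\min g_i=0$, and let $R$ be the bound in the statement. Then $|v(x)|\ge\mu|x|-LR$, so the constants of Assumption 2.1 have the stated dependence. We also have $|v|\ge\mu\operatorname{dist}(\cdot,P)$, and the concentration bound follows as above.

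The map $\alpha\mapsto\arg\min g_\alpha$ sends $\Delta$ onto $P$ and has Lipschitz constant at most $\max_P\|J\|/\mu$. Hence $P$ has a $\delta/2$-net of size at most $C\delta^{1-k}$. Apply Lemma 5.7 with radius $\delta/2$ at the net points, and then Lemma 5.9 with $W=V$. ∎

*Proof of Theorem 5.3.* By Lemma 5.8, the iterates are bounded and their limit points lie in $P$.

Suppose $S_\infty=\infty$. For each $\delta$, the proof of Theorem 5.1(b) applies from any sufficiently late time onward. So almost surely every tail of the sequence comes within $\delta$ of every point of $P$. Taking $\delta=1,\frac12,\frac13,\dots$ proves (a).

Suppose $S_\infty<\infty$. By (5.3), for each $i$ the process $g_i(x_t)+8h_t+C\sum_{r\ge t}s_r$ is eventually a nonnegative supermartingale. Hence all differences $g_i(x_t)-g_j(x_t)$ converge. For any two limit points $x,x'$, the coordinates of $G(x)-G(x')$ are therefore equal. Assumption 2.2, applied at $x$ and at $x'$, forces $x=x'$. ∎

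*Proof of Theorem 5.4.* (a) By (5.3), $\mathsf dV_t\le-s_t$ unless $D_t+H_t\le C$. The latter event therefore occurs infinitely often. At these times $x_t$ and $\hat v_t$ are bounded, and $\Pi_t$ is uniformly positive definite. So $x_{t+1}$ falls in a given ball with conditional probability bounded below. Apply the conditional Borel–Cantelli lemma to a countable base of balls.

(b) The bound in Theorem 5.1(a) and coercivity give tightness, and show that a limit law $\nu$ is carried by $P_s$. Summing Lemma 5.6 and passing to the limit gives

$$\int\mathcal Af\,d\nu\ge0\quad\text{for every monotone potential }f.\tag{5.4}$$

Let $x^*\in\mathcal T\cap\operatorname{supp}\nu$, and let $O$ be an open ball around $x^*$ with trap-free closure. The function $M_{x^*}$ vanishes at $x^*$ and is positive on $\partial O$. So there is an $\ell$ with $\psi_{z,\rho}(x^*)<\ell<\min_{\partial O}\psi_{z,\rho}$ for all $z$ near $x^*$ and all small $\rho$.

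Suppose such a $z$ lies in $P_s\setminus\operatorname{supp}\nu$. By Lemma 3.2, for small $\rho$ the set $\overline O\cap\operatorname{supp}\nu$ contains no critical point of $\psi_{z,\rho}$. Lemma 3.3 gives an $f$ with $\mathcal Af\le0$ on $\operatorname{supp}\nu$ and $\mathcal Af(x^*)<0$. This contradicts (5.4). Thus $\mathcal T\cap\operatorname{supp}\nu$ is both open and closed in $\mathcal T$. ∎

### 5.3. Discussion.

We first ask how far the bounds can be improved.

**Proposition 5.10.**

- *(a) Suppose $\sup_t\iota_t\le\iota\le\iota_*$ and $S_\infty=\infty$. For every $i$, the hitting time $\tau$ of a ball $B$ satisfies $\min_Bg_i-g_i(x_0)\le C(\iota+\mathbb ES_\tau)$.*
- *(b) Let $k\ge3$, $d=k-1$, $0<\mu\le L$ and $0<N'<1+(k-2)L/\mu$. There are $\mu$-strongly convex, $L$-smooth quadratics and a point $z\in P$ such that every limit law has $\nu(B(z,\delta))\le C\delta^{N'}$ for all $\delta>0$.*
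- *(c) Let $d\ge2$, $g_1=\frac12|x|^2$ and $g_2=|x-e_1|^2$, so that $P=[0,e_1]$. With full noise, every limit law gives the segment $[0.6e_1,e_1]$ mass at most $32e^{-(d-1)/8}$.*

*In (b) and (c), the limit laws are taken with exact gradients, constant schedules, $\eta=1$ and $x_0\in P$.*

The proof is in Appendix C. Part (a) shows that the time scale $1/(\varepsilon\beta)$ is exact. Part (b) shows that, for reduced noise, the threshold $(k-1)L/\mu$ for the mass exponent in Theorem 5.2 cannot be lowered below $1+(k-2)L/\mu$. The two values agree when $L=\mu$, and the gap for $L>\mu$ remains open. Part (c) shows that full noise can neglect a fixed part of $P$ by a factor exponential in $d$. By Theorem 5.2, reduced noise does not.

The set $\mathcal T$ contains every nondegenerate local Pareto optimum. Precisely, suppose $G$ is $C^2$, $J(x^*)$ has rank $k-1$, the multiplier $\alpha$ at $x^*$ is positive, and $\nabla^2g_\alpha(x^*)$ is positive definite on $\ker J(x^*)$. If no neighborhood were trap-free, there would be violating pairs $x^j\ne z^j$ tending to $x^*$, with multipliers $\alpha^j\to\alpha$. Then $G(z^j)\le G(x^j)$ for large $j$. A limit $y$ of the unit directions of $z^j-x^j$ has $J(x^*)y\le0$, and hence $J(x^*)y=0$. Expanding $g_{\alpha^j}$ at $x^j$ gives $y^\top\nabla^2g_\alpha(x^*)y\le0$, a contradiction.

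Two limitations remain. Without Assumption 2.2, we do not claim that separate components of $P$ are all sampled at low temperature. Even for one objective, crossing barriers calls for logarithmically slow cooling [2]. Also, Theorem 5.2 describes this sampler and is not an optimal oracle complexity. For convex problems, methods that learn the map from weights to minimizers [4] can be cheaper.

## 6. Conclusion.

Without spurious stationary points, tangential Pareto dynamics can concentrate on the Pareto set and still cover it. The descent step lowers all monotone functions of the objectives at once, so weak noise suffices to reach any chosen tradeoff. Progress is measured by $\sum_t\varepsilon_t\beta_t$, and the divergence of this sum decides whether a cooled run recovers the whole Pareto set or one point. Identifying the limit law, and choosing the noise to make it uniform, are natural next problems.

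## Appendix A. Proofs of the Drift Estimates.

We drop the index $t$ and write $\chi=x_{t+1}-x_t=\zeta-\varepsilon\hat v$. Given the past, $\zeta$ is a centered Gaussian vector with $\mathbb E_t|\zeta|^2\le2ns$ and $\mathbb E_t|\zeta|^p\le C_{n,p}s^{p/2}$. Note that $\varepsilon\le\varepsilon/\eta\le\iota$.

*Proof of Lemma 5.5.* Let $\bar x=\sum_r\pi_{r,t}(x_r-x_t)$, so that $|\bar x|^2\le Q$. Let $\mathbb E'$ average over the new query only, with $Z_t$ fixed. Then

$$\begin{aligned}
g_\alpha(x_{t+1})&\le g_\alpha(x)+\langle\nabla g_\alpha(x),\chi\rangle+\tfrac L2|\chi|^2,\\
Q_{t+1}&=(1-\eta)\big(Q-2\langle\bar x,\chi\rangle+|\chi|^2\big),\\
\mathbb E'\|\bar\xi_{t+1}\|^2&\le(1-\eta)\|\bar\xi\|^2+\eta^2\sigma^2\big(1+3|x|^2+3\varepsilon^2|\hat v|^2+3|\zeta|^2\big).
\end{aligned}\tag{A.1}$$

By Young's inequality, $\mathbb E_tQ_{t+1}\le(1-\eta/2)Q+3\varepsilon^2|\hat v|^2/\eta+2ns$. Coercivity and (2.1) give $|x|^2\le C(1+|\hat v|^2+H)$. Since $h_{t+1}\le(\varepsilon/\eta)H_{t+1}$,

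$$\mathsf dh\le-\frac\varepsilon2H+C\Big[\frac{\varepsilon^2}{\eta^2}\,\varepsilon|\hat v|^2+\frac\varepsilon\eta\,s+\varepsilon\eta\sigma^2(1+|\hat v|^2+H)\Big].$$

Using $\eta\sigma^2\le\iota\beta\le\iota$, we obtain (5.2) for small $\iota_*$.

Next, $\langle\nabla g_\alpha,\hat v\rangle\ge D^\alpha-\frac14|\hat v|^2-H$ by (4.2). For $L\varepsilon\le\frac12$, the first line of (A.1) gives

$$\mathsf dg_\alpha(x_t)\le-\tfrac12\varepsilon D^\alpha+\varepsilon H+nLs.\tag{A.2}$$

Adding eight times (5.2) proves (5.3). ∎

Both remaining estimates use the fact that the projections barely change the gradients:

$$|U\Pi\nabla g_\alpha(x)-\nabla g_\alpha(x)|\le2\sqrt H+|\hat v|+\frac{D^\alpha}{2\theta}.\tag{A.3}$$

To see this, put $y=\hat J^\top\alpha$, so that $|y-\nabla g_\alpha(x)|\le\sqrt H$. We have $|\Pi y-y|=D^\alpha|\hat v|/(|\hat v|^2+\theta^2)\le D^\alpha/(2\theta)$. Also $|Uy-y|\le|\hat v|$, because $y-\hat v$ lies in the range of $U$.

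*Proof of Lemma 5.6.* Here constants may depend on the family. The gradient $\nabla f=J^\top w$ and the matrix field $\mathsf B=J^\top\Gamma J+L(\sum_iw_i)I$ are Lipschitz and compactly supported. Along any line with direction $\zeta$, the second derivative of $f$ is almost everywhere at most $\zeta^\top\mathsf B\zeta$. Therefore

$$f(x+\chi)\le f(x)+\langle\nabla f(x),\chi\rangle+\tfrac12\zeta^\top\mathsf B(x)\zeta+C\big(|\zeta|^3+\varepsilon|\zeta||\hat v|+\varepsilon^2|\hat v|^2\big).$$

For each $i$ we have $-\langle\nabla g_i,\hat v\rangle\le-|\hat v|^2+\sqrt H|\hat v|\le H/4$. Since $w\ge0$, the linear term has mean at most $C\varepsilon H$.

Put $\tilde J=J\Pi U$. The quadratic term has mean at most

$$s\Big[\operatorname{tr}(\Gamma\tilde J\tilde J^\top)+nL\sum_iw_i\Big]\le s\mathcal Af+Cs\|\tilde J-J\|.$$

Apply (A.3) to each row and use $D^\alpha\le kD$. This gives $\|\tilde J-J\|\le C(\sqrt H+|\hat v|+D/\theta)$. The error terms satisfy

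$$s(\sqrt H+|\hat v|)\le\sqrt\beta\,(s+\varepsilon H+\varepsilon D),\qquad sD/\theta\le\iota\varepsilon D,\qquad\varepsilon\sqrt s\,|\hat v|\le\sqrt\varepsilon\,(s+\varepsilon D).$$

Altogether,

$$\mathsf df(x_t)\le s\mathcal Af+C\varepsilon H+C\sqrt\iota\,(s+\varepsilon D).$$

Choose $C_1$ so that (5.2) cancels $C\varepsilon H$. Then choose $C_2$ so that (5.3) cancels the terms in $\varepsilon D$ and leaves $-2\sqrt\iota\,\varepsilon(D+H)$. By (4.2) and $\beta\le\iota$, this is at most $-\iota^{-1/2}s|v|^2$. The remaining error is $O(\sqrt\iota\,s)$. ∎

*Proof of Lemma 5.7.* Let $\alpha$ be a multiplier at $z$ and put $\psi=g_\alpha-g_\alpha(z)$. Then $\psi\ge\frac\mu2|x-z|^2$ and $2\mu\psi\le|\nabla\psi|^2\le2L\psi$. Define

$$q=\frac N2,\quad\kappa=\frac{\mu N-nL}3,\quad a=\frac{\kappa\delta^2}{2N},\quad Y_t=a+\psi(x_t)+8h_t,\quad\phi(y)=-\frac{y^{1-q}}{q-1}.$$

Let $\iota$ be a small constant, independent of $\delta$. Taking $c$ small ensures that $\iota_t\le\iota$, $\beta\le\iota a$ and $\beta\le\iota\theta\sqrt a$.

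Combining the three lines of (A.1) with $h_{t+1}\le(\varepsilon/\eta)H_{t+1}$ gives

$$a\le\mathbb E'Y_{t+1}\le Y+X,\qquad X=b_0+\langle b_1,\zeta\rangle+b_2|\zeta|^2 .$$

The coefficients are known at time $t$ and satisfy

$$0\le b_2\le C,\qquad|b_1-\nabla\psi(x)|\le C\big(\varepsilon|\hat v|+(\varepsilon/\eta)\sqrt H\big).$$

The proof of Lemma 5.5 bounds $\mathbb E_tX$ by the right side of (5.3). In particular $b_0\le Cs$. Since $|\hat v|\le|\nabla\psi|+\sqrt H$ and $(\varepsilon/\eta)^2H\le h$, we also have $|b_1|^2\le CY$.

The function $\phi$ is increasing and concave, with negative fourth derivative. Jensen's inequality and Taylor's theorem give

$$Y^q\,\mathsf d\phi(Y_t)\le\mathbb E_tX-\frac q{2Y}\mathbb E_tX^2+\frac C{Y^2}\mathbb E_tX_+^3 .\tag{A.4}$$

We have $\mathbb E_tX_+^3\le C(s^3+(sY)^{3/2})$ and $s\le\iota Y$. So the last term is at most $C\sqrt\iota\,s$.

The odd and even parts of $X$ in $\zeta$ are orthogonal, so $\mathbb E_tX^2\ge2s|U\Pi b_1|^2$. By (A.3),

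$$|U\Pi b_1|^2\ge2\mu(Y-a-8h)-C\sqrt Y\big(\sqrt H+|\hat v|+D^\alpha/\theta\big).$$

Using $Y\ge a$ and the two bounds on $\beta$, we find

$$-\frac q{2Y}\mathbb E_tX^2\le-\mu Ns\Big(1-\frac aY\Big)+C\sqrt\iota\,(s+\varepsilon H+\varepsilon D^\alpha).$$

For small $\iota$, the negative term in $\mathbb E_tX$ absorbs the terms in $\varepsilon H$ and $\varepsilon D^\alpha$. The right side of (A.4) is then at most $s(-2\kappa+\mu Na/Y)$. Outside $B(z,\delta)$ we have $\mu Na/Y\le\kappa$. Hence

$$\mathsf d\phi(Y_t)\le s\big[-\kappa Y^{-q}+\mu Na^{-q}\mathbf 1_{B(z,\delta)}(x)\big].$$

Finally, (5.3) gives $\mathsf dV\le s[C'-(D+H)/4]$ for a constant $C'$. This is at most $-s$ unless $D+H\le4(C'+1)$. In that case $x$ and $h$ are bounded, so $Y\le C''$. The process $F_t=(C'+1)(C'')^q\kappa^{-1}\phi(Y_t)$ has the required properties. ∎

## Appendix B. Proof of Confinement.

We use the following case of the Robbins–Siegmund theorem [15]. Suppose nonnegative adapted processes satisfy $\mathsf dX_t\le-A_t+b_t$, where the constants $b_t\ge0$ are summable. Then, almost surely, $X_t$ converges and $\sum_tA_t<\infty$.

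*Proof of Lemma 5.8.* **Noise.** Put $R_t=1+\max_{r\le t}|x_r|$. Since $R_{t+1}$ is known before the next query,

$$\mathbb E_t\frac{\|\bar\xi_{t+1}\|^2}{R_{t+1}^2}\le(1-\eta_t)\frac{\|\bar\xi_t\|^2}{R_t^2}+\sigma^2\eta_t^2 .$$

As $\sum_t\eta_t=\infty$, it follows that $\|\bar\xi_t\|/R_t\to0$ almost surely.

Let $\omega_t$ be the maximum of $|\sum_{j=t}^{r-1}\zeta_j|$ over all $r$ with $\sum_{j=t}^{r-1}\varepsilon_j\le1$. The exponential martingale inequality, applied to each coordinate, gives $\mathbb P(\omega_t>a)\le2d\exp(-a^2/(4d\beta_t))$. This is summable because $\beta_t\log t\to0$, so $\omega_t\to0$ almost surely. Fix an outcome on which both limits hold.

**Short windows.** Fix a small $\lambda>0$. The constants below do not depend on $\lambda$ or on the outcome. For large $t$ we have $|\hat v_t|\le\|\hat J_t\|\le CR_t$. Thus, for large $t\le r$,

$$\sum_{j=t}^{r-1}\varepsilon_j\le2\lambda\quad\Longrightarrow\quad|x_r-x_t|\le C\lambda R_r,\ \text{ and hence }R_r\le2R_t.\tag{B.1}$$

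Given a large $r$, let $t$ be the least index with $\sum_{j=t}^{r-1}\varepsilon_j\le\lambda$. In $\hat J_r$, the samples before $t$ have total weight

$$\prod_{j=t-1}^{r-1}(1-\eta_j)\le\exp(-\lambda\eta_{t-1}/\varepsilon_{t-1}),$$

which tends to zero. With (B.1), this gives $\|\hat J_r-J(x_r)\|\le C\lambda R_r$ for large $r$.

Split the late times into windows $[t_m,t_{m+1})$ on which the stepsizes sum to between $\lambda$ and $2\lambda$, and put $y_m=x_{t_m}$. For $r$ in the $m$th window, $e:=\|\hat J_r-J(y_m)\|\le C\lambda R_{t_m}$. By (2.1),

$$\langle\nabla g_i(y_m),\hat v_r\rangle\ge|\hat v_r|^2-e|\hat v_r|\ge\tfrac14|v(y_m)|^2-e^2 .$$

Eventually $\omega_{t_m}\le\lambda^2$. Smoothness then gives, for all $i$ and all $m$ beyond some $m_0$,

$$g_i(y_{m+1})\le g_i(y_m)-\tfrac\lambda4|v(y_m)|^2+C\lambda^2R_{t_m}^2.\tag{B.2}$$

**Boundedness.** Let $A_m=\max\{R_{t_{m_0}}^2,g_1(y_{m_0}),\dots,g_1(y_m)\}$. By (B.1) and the quadratic growth of $g_1$, we have $R_{t_m}^2\le CA_m$. Also $|v|^2\ge cg_1-C$. For small $\lambda$, (B.2) yields

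$$g_1(y_{m+1})\le(1-c\lambda+C\lambda^2)A_m+C\lambda\le\max\{A_m,C'\}.$$

So $A_m$ is bounded, and $R=\sup_tR_t$ is finite.

**Limit points.** Consider the merit function $u(x)=\sup_z\min_i(g_i(x)-g_i(z))$ of [18]. It is nonnegative and satisfies $u(x')-u(x)\le\max_i(g_i(x')-g_i(x))$. Under Assumption 2.2 it vanishes exactly on $P=P_s$. In particular, (B.2) holds with $u$ in place of $g_i$.

Fix $a>0$. On $\{u\ge a\}$, the norm $|v|$ is bounded away from zero. For small $\lambda$, the sequence $u(y_m)$ therefore drops by a fixed amount while it is at least $a$, and rises by at most $a$ otherwise. So it is eventually at most $2a$. Within a window, $u$ changes by at most $C\lambda R^2$. Letting $\lambda\to0$ and then $a\to0$ shows that $u(x_t)\to0$. ∎

## Appendix C. Proof of Proposition 5.10.

*Part (a).* We may assume $\tau<\infty$ almost surely. Take $\alpha$ to be the $i$th vertex of $\Delta$ and stop (5.3) at $\tau\wedge T$. This gives $\mathbb Eg_i(x_{\tau\wedge T})\le g_i(x_0)+C\iota+C\,\mathbb ES_\tau$. Fatou's lemma concludes.

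*Preliminaries for (b) and (c).* In both cases $H=0$, $\hat v=v$ and $U=I$. Write $\nu_T[\cdot]$ for integration, and take limits along the sequence defining $\nu$. Summing (A.2) gives

$$\nu_T[D]\le(2dL+o(1))\beta.\tag{C.1}$$

Let $\varrho(x)=\min_\alpha(g_\alpha(x)-\min g_\alpha)$, and let $\psi=g_\alpha-\min g_\alpha$ attain this minimum at $x_t$. Strong convexity and smoothness give $2\mu\varrho\le|v|^2\le2L\varrho$. With $y=x_t-\varepsilon v(x_t)$, we have $\psi(y)\le(1-\mu\varepsilon)\varrho(x_t)$ and

$$0\le\varrho(x_{t+1})\le\psi(y)+\langle\nabla\psi(y),\zeta\rangle+\tfrac L2|\zeta|^2 .$$

Squaring gives

$$\mathbb E_t\varrho(x_{t+1})^2\le\psi(y)^2+Cs\psi(y)+Cs^2\le(1-\mu\varepsilon/2)\varrho(x_t)^2+C\varepsilon\beta^2 .$$

Since $\varrho(x_0)=0$,

$$\nu_T[|v|^4]\le C\beta^2.\tag{C.2}$$

Let $f$ be bounded, with three bounded derivatives. Taylor's theorem gives

$$\mathsf df(x_t)=-\varepsilon\langle\nabla f,v\rangle+s\operatorname{tr}(\Pi^2\nabla^2f)+O(\varepsilon^2|v|^2+\varepsilon^3|v|^3+s^{3/2}).$$

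Summing and using (C.2),

$$\nu_T[\operatorname{tr}(\Pi^2\nabla^2f)]-\beta^{-1}\nu_T[\langle\nabla f,v\rangle]\to0.\tag{C.3}$$

*Part (b).* Let $A=\operatorname{diag}(\mu,L,\dots,L)$ and $g_i=\frac12(x-a_i)^\top A(x-a_i)$. Take $a_1=0$, and let $a_2,\dots,a_k$ be a basis of vectors close to $e_1$. Then $P=\operatorname{conv}\{a_i\}$, and full and reduced noise coincide. Since $\mu N'<\operatorname{tr}A$, we can arrange that

$$N'|Ax|^2\le2(\operatorname{tr}A)\,g_1(x)\quad\text{on }P.\tag{C.4}$$

We have $|\langle Aa_i,v\rangle|=|\langle\nabla g_1-\nabla g_i,v\rangle|\le kD$, so $|v|\le CD$. By (C.1), $\nu_T[|v|]\le C\beta$. Hölder's inequality and (C.2) then give $\nu_T[|v|^2]\le C\beta^{4/3}$. Also $\|\Pi^2-I\|\le|v|/\theta$, whose mean tends to zero.

For small $\ell$, the weight of $\nabla g_1$ in $v$ is positive on $\{g_1\le2\ell\}$, so $\langle\nabla g_1,v\rangle=|v|^2$ there. Take $f=\phi(g_1)$, where $\phi'(r)$ is $(r+\delta^2)^{-N'/2}$ times a fixed smooth cutoff equal to one on $[0,\ell]$ and zero beyond $2\ell$. Then (C.3) yields $\int\operatorname{tr}\nabla^2f\,d\nu=0$.

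On $\{g_1\ge\ell\}$ the integrand is bounded independently of $\delta$. On $P\cap\{g_1\le\ell\}$, (C.4) gives

$$\operatorname{tr}\nabla^2f=\phi'\operatorname{tr}A+\phi''|Ax|^2\ge(\operatorname{tr}A)\,\delta^2(g_1+\delta^2)^{-1-N'/2}.$$

This is positive, and for small $\delta$ it is at least $c\delta^{-N'}$ on $P\cap B(0,\delta)$. Hence $\nu(B(0,\delta))\le C\delta^{N'}$.

*Part (c).* Here $L=2$ and $g_2-g_1=\frac12|x-2e_1|^2-1$. Put $\lambda=(d-1)/8$ and $f=e^{-\lambda(g_2-g_1)}$. Then

$$\operatorname{tr}(\Pi^2\nabla^2f)\le\lambda f\big(\lambda|x-2e_1|^2-(d-1)\big),$$

and on $P$ the right side is at most $-\lambda(d-1)f/2$.

Next, $-\langle\nabla f,v\rangle=\lambda f\langle\nabla g_2-\nabla g_1,v\rangle\le2\lambda fD$. The left side can be positive only when $\nabla g_2$ has weight zero, so that $v=x$. If also $|v|\le r$, then $f\le e^{-\lambda(1-2r)}$. For fixed $r>0$, the region $\{|v|>r\}$ contributes $O(\beta^2)$ to $\nu_T[|\langle\nabla f,v\rangle|]$, by (C.2).

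Insert these bounds and (C.1) in (C.3), and let $r\to0$. We obtain

$$\frac{d-1}2\int f\,d\nu\le8d\,e^{-\lambda}.$$

Since $f\ge1$ on $[0.6e_1,e_1]$ and $d\ge2$, the claim follows. ∎
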